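# Perfectly Private Decentralized Optimization under Non-consensus Constraints: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents that minimize a sum of private convex costs of scalar states under a public polyhedral constraint. Each agent accesses its cost through evaluations and local minimizations, as in ADMM, and all other computation may be encrypted. We determine exactly which constraints let the agents converge to the optimum while no coalition learns more than its own optimal states. The criterion is that, for each agent, two planar regions read off from the faces of the polyhedron are disjoint. For the allocation of a fixed total, it says that the constraint must be submodular. In that case, well-conditioned problems are solved to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds with no leakage. For every other allocation polytope of dimension $N-1\ge4$, leakage $\delta$ requires $\Omega(\delta^{-1}\log(1/\varepsilon))$ rounds, even with a trusted third party. This bound is tight up to one logarithmic factor.

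## I. Introduction

Economic dispatch, rate control and formation keeping all involve agents with individual decisions that must be jointly feasible. Such problems take the form

$$\min_{x\in\mathbb R^N}\ \sum_{i=1}^N f_i(x_i)\qquad\text{subject to}\quad x\in K,\tag{1}$$

where $x_i$ is the state of agent $i$, the convex cost $f_i$ is known only to that agent, and $K$ is a public polyhedron. Consensus is the case $K=\{x_1=\dots=x_N\}$.

The usual decentralized solvers, such as dual decomposition and ADMM, alternate local minimizations with exchanges of states or prices. Zhang, Ahmad and Wang [1] showed how to encrypt these exchanges for consensus without a third party. They observed that consensus must expose every agent's limiting state, whereas other constraints might not, and left the non-consensus case open.

Several methods address coupled constraints. Differential privacy [2] gives up accuracy. Homomorphic encryption [3], [4] and secure summation [5] keep accuracy by protecting the computation within each iteration. However, an agent still sees the points at which it evaluates its own cost, and these points depend on the costs of the others.

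General secure computation [6] avoids this problem if the costs are supplied as circuits. It then gives up the main attraction of decomposition, which is that each cost is handled locally as a black box. For medians [7], some graph problems [8] and a class of greedy problems [9], there are iterative protocols whose intermediate results follow from the final answer. These works give sufficient conditions. Known characterizations of private computation, such as [10], [11], concern protocols without cryptography. Learner-private optimization [12] has a different goal, which is to hide the optimum itself from an observer of the queries.

In this paper, privacy means that a coalition of honest-but-curious agents learns nothing beyond its own costs and optimal states. This is the standard of private approximation [13]. It is the best possible for a convergent method, and it is more demanding than the non-uniqueness criterion of [1].

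*Contributions:* The main result is a necessary and sufficient condition on $K$ for exact convergence with perfect privacy. It covers every polyhedron and all randomized protocols that use the costs as black boxes. We are not aware of an earlier characterization of this kind. For resource allocation, it singles out the base polytopes of submodular functions. We also find, up to a logarithmic factor, the cost of approximate privacy for all other allocation polytopes of full dimension with $N\ge5$.

Threshold algorithms for submodular and order constraints are classical [14]–[16], and Algorithm II below is one of them. Using bisection for privacy comes from [7]. Our lower bounds use the local perturbations of oracle complexity [17], and they share an intuition with the work bound for private information retrieval [18]: what a party is not asked tells it something. The new parts are the criterion, the algorithm for all polyhedra that meet it, and the converse theorems.

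## II. A Geometric Condition for Perfect Privacy

### A. Problem Formulation

**Assumption 1.** $K$ is a nonempty polyhedron. Each $f_i:\mathbb R\to\mathbb R$ is strictly convex and differentiable, and $f_i'$ maps onto $\mathbb R$.

Every instance $f=(f_1,\dots,f_N)$ then has a unique solution $x^*$. We call $p_i^*=f_i'(x_i^*)$ the optimal *price* of agent $i$. The point $z_i^*=(x_i^*,p_i^*)$ lies on the graph $\Gamma_i$ of $f_i'$, a strictly increasing curve in the state–price plane.

For each nonempty face $F$ of $K$, including $K$ itself, define

$$V_F=\operatorname{span}(F-F),\qquad P_F=\{p:\text{every point of }F\text{ minimizes }p^Tx\text{ over }K\}.$$

The cone $P_F$ spans $V_F^\perp$. By the optimality conditions, $(x^*,p^*)$ is the only point of

$$G=\bigcup_F F\times P_F\tag{2}$$

whose $i$th pair lies on $\Gamma_i$ for every $i$.

For statements about rates, fix public constants $0<\mu<L$ and $B$, with $B$ so large that $(-B,B)^N$ meets every face of $K$. An instance is *regular* if all difference quotients of all $f_i'$ lie in $[\mu,L]$ and $\|x^*\|_\infty,\|p^*\|_\infty<B$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K,\mu,L,B$.

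### B. Protocols and Privacy

In a *call*, agent $i$ takes a proper closed convex function $q$, the *question*, and obtains

$$u=\operatorname{argmin}(f_i+q),\qquad f_i(u),\qquad f_i'(u).$$

The indicator of a point gives a gradient evaluation. A linear $q$ gives the response to a price, and a quadratic $q$ gives the primal step of ADMM.

A *protocol* is run by an ideal mediator with private randomness. In each round, the mediator sends each agent at most one question, collects the answers, and sends each agent an estimate $\hat x_i$. Its rules are arbitrary measurable functions of its randomness and the past. The *view* of a coalition consists of its members' questions, answers and estimates, round by round.

**Definition 1.** A protocol is *exact* if its estimates converge to $x^*$ in probability on every instance. Its *leakage* to a coalition $S$ is the supremum of the total variation distance between the views of $S$ on two instances that have the same $f_i$ and $x_i^*$ for all $i\in S$. It is *perfectly private* against $S$ if this leakage is zero.

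**Remark 1.** The mediator stands for perfect cryptography. Consider any synchronous decentralized algorithm in which each agent accesses its cost by calls. A mediator can simulate it, and a real coalition knows at least its own calls and estimates. Our impossibility results therefore hold for every communication graph and every encryption scheme. They do not apply when the costs have a known finite parametrization that is entered into a secure computation.

We will use the following fact repeatedly.

**Lemma 1.** Let $f_i$ and $\tilde f_i$ agree outside a closed interval $J$. Run a protocol with each of them, keeping the other costs and the randomness fixed. The runs coincide up to and including the questions of the first round in which agent $i$ receives a question $q$ with $\operatorname{argmin}(f_i+q)\in J$.

*Proof:* If $u=\operatorname{argmin}(f_i+q)$ is outside $J$, the costs agree near $u$. By convexity, $u$ also minimizes $\tilde f_i+q$, so the answers are equal. ∎

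### C. Price Regions and State Regions

The *blocks* of a face $F$ form the finest partition of the agents for which $V_F=\bigoplus_C V_C$ with $V_C\subseteq\mathbb R^C$. They are the connected components of the matroid of coordinate functionals on $V_F$ [19]. The space $V_F^\perp$ splits along the same partition. If $C$ is the block of agent $i$, put

$$d_i(F)=\dim V_C,\qquad c_i(F)=|C|-\dim V_C.$$

When $|C|\ge2$, no coordinate in $C$ vanishes identically on $V_C$ or on $V_C^\perp$, since it would otherwise form a block by itself. Writing $\operatorname{ri}$ for relative interior, the set

$$R_i(F)=\{(x_i,p_i):x\in\operatorname{ri}F,\ p\in\operatorname{ri}P_F\}$$

is then an open, possibly unbounded, rectangle. Define the *price region* and the *state region* of agent $i$ by

$$\Pi_i=\bigcup_{F:\,d_i(F)\ge2}R_i(F),\qquad \Sigma_i=\bigcup_{F:\,c_i(F)\ge2}R_i(F).$$

The names have the following meaning. If $d_i(F)=1$, one state determines all states in the block. If $c_i(F)=1$, one price determines all its prices. So in $\Pi_i$ the agents can hope to coordinate only through prices, and in $\Sigma_i$ only through states.

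**Condition A.** $\Pi_i\cap\Sigma_i=\emptyset$ for every agent $i$.

**Theorem 1.** Under Assumption 1, the following are equivalent:

1. $K$ satisfies Condition A.
2. Some exact protocol is perfectly private against every coalition.
3. Some exact protocol is perfectly private against every coalition of at most two agents.

When they hold, regular instances can be solved to accuracy $\varepsilon$ with perfect privacy in $O(\log(1/\varepsilon))$ rounds.

*Proof:* Theorem 2 gives 1 ⇒ 2 and the rate. The implication 2 ⇒ 3 is immediate. Theorems 4 and 5 give 3 ⇒ 1. ∎

### D. Three Families of Constraints

Write $x(U)=\sum_{i\in U}x_i$ and $[N]=\{1,\dots,N\}$. The *base polytope* of a submodular function $g$ with $g(\emptyset)=0$ is

$$\{x:\ x(U)\le g(U)\text{ for all }U,\quad x([N])=g([N])\}.$$

We use two standard facts [20]. First, a polytope is a base polytope if and only if each edge is parallel to some $e_i-e_j$. Second, if $x$ minimizes $p^Tx$ over the base polytope, then $x(U)=g(U)$ for every set of the form $U=\{i:p_i<\pi\}$.

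**Corollary 1.** Exact convergence with perfect privacy is possible:

1. for an affine subspace $K$, if and only if every block has dimension at most one or codimension at most one;
2. for a polytope $K$ of dimension $N-1$ on which $x([N])$ is constant, if and only if $K$ is a base polytope;
3. for a full-dimensional relaxed consensus constraint $K=K_0+\mathbb R\mathbf 1$, with $K_0$ a polytope, if and only if $K$ is defined by inequalities $x_i-x_j\le a_{ij}$.

*Proof:* In case 1 there is only one face. Cases 2 and 3 are trivial for $N\le2$, so let $N\ge3$.

In case 2, the face $K$ has a single block of dimension $N-1$, and $P_K=\mathbb R\mathbf 1$. Thus $R_i(K)\subseteq\Pi_i$ contains every other open rectangle of agent $i$, and Condition A says that all $\Sigma_i$ are empty. This excludes edge directions with three or more nonzero entries, so $K$ is a base polytope. Conversely, in a base polytope every $V_F$ is spanned by vectors $e_i-e_j$, so every block has codimension one.

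In case 3, the minimal faces are lines, each with a single block of codimension $N-1$. Their cones cover $\mathbf 1^\perp$, so $\Sigma_i$ is dense in the plane. Condition A then says that all $\Pi_i$ are empty. This excludes facet normals with three or more nonzero entries, and all normals are orthogonal to $\mathbf 1$. Conversely, difference inequalities produce only blocks of dimension one. ∎

**Remark 2.** Both regions can be nonempty under Condition A. Cut $[0,1]^3$ by $x_1+x_2+x_3\ge0.5$, $x_1+x_2\le1.9$ and $x_1+x_3\le1.9$. Then $\Pi_i$ lies in $\{x_i<0.5\}$ and $\Sigma_i$ lies in $\{x_i>0.9\}$.

## III. Privacy-Preserving Optimization under Condition A

### A. General Polyhedra

Let $\Lambda_k=2^{-k}\mathbb Z\cap[-k,k]$. A point $(x,p)\in\Gamma_i$ is a *marker of stage $k$* if either

- $x\in\Lambda_k$ and $(x,p)\notin\overline{\Pi_i}$, or
- $p\in\Lambda_k$ and $(x,p)\notin\overline{\Sigma_i}$.

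The markers divide $\Gamma_i$ into *cells*, which are the markers themselves and the remaining open arcs. Let $A_i^k$ be the cell containing $z_i^*$. It depends only on $f_i$ and $x_i^*$.

Next form a finite set $\mathcal T$ of nonconstant affine maps. It contains the identity. For each face $F$ and any two distinct agents $i,j$ in one block, it also contains:

- the map with $x_j=\tau(x_i)$ on $F$, if $d_i(F)=1$;
- the map with $p_j=\tau(p_i)$ on $P_F$, if $c_i(F)=1$.

The set $X_k=\bigcup_{\tau\in\mathcal T}\tau(\Lambda_k)$ is finite and public.

---

**Algorithm I**

**Initial Setup:** $A_i^0=\Gamma_i$ for each agent.

**Input:** the endpoints of the cells $A_i^{k-1}$.

**Output:** the endpoints of the cells $A_i^k$.

1. Through state and price calls, each agent $i$ reports every point of $A_i^{k-1}$ that has a coordinate in $X_k$.
2. The mediator solves (1) for any instance whose derivative graphs pass through all points reported so far. Piecewise linear interpolation provides one.
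3. It takes the endpoints of $A_i^k$ from the cell containing that solution. It sends agent $i$ the state of a finite endpoint as the estimate, or $0$ if there is none.
4. The stage is padded with idle rounds to a public length.

---

Step 3 is justified by the following lemma. It says that finitely many calls decide exactly on which side of a marker the optimum lies, however close the two are.

**Lemma 2.** Suppose the derivative graphs of $\tilde f$ pass through all points reported for $f$ in stages $1,\dots,k$. Then the cells $A_i^k$ of the two instances have the same endpoints.

*Proof:* We use induction on $k$. Put $f^s=(1-s)f+s\tilde f$ for $s\in[0,1]$. The graphs of every $f^s$ pass through the reported points. By induction, all these instances have the same endpoints at stage $k-1$. Hence they have the same reported points at stage $k$, and the same markers within their current cells. Their optimum $z(s)=(x(s),p(s))$ is continuous in $s$, by uniqueness and uniform coercivity.

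Fix such a marker $\zeta$ of agent $i$. The set $Z=\{s:z_i(s)=\zeta\}$ is closed, and we show that it is open. Otherwise there are $s_n\to s_0$ with $s_0\in Z$ and $s_n\notin Z$. By (2), we may pass to a subsequence for which all $z(s_n)$ lie in one closed set $F\times P_F$. This set also contains $z(s_0)$. Let $C$ be the block of $i$ in $F$.

If $C=\{i\}$, then either $x_i$ is constant on $F$ or $p_i=0$ on $P_F$. So $z_i(s_n)$ and $\zeta$ share a coordinate. They lie on one strictly increasing graph and are therefore equal, a contradiction.

If $|C|\ge2$, then $\zeta\in\overline{R_i(F)}$. A marker of the first kind forces $d_i(F)=1$, so $x_j(s_0)\in X_k$ for all $j\in C$. A marker of the second kind forces $c_i(F)=1$, so $p_j(s_0)\in X_k$ for all $j\in C$. In both cases each $z_j(s_0)$ is a reported point, and thus lies on the graph of $(f_j^{s_n})'$. Since $V_C\perp V_C^\perp$,

$$\sum_{j\in C}\big(x_j(s_n)-x_j(s_0)\big)\big(p_j(s_n)-p_j(s_0)\big)=0.$$

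Strict monotonicity gives $z_j(s_n)=z_j(s_0)$ for all $j\in C$, again a contradiction.

So $Z$ is empty or equals $[0,1]$. By continuity, $z_i(0)$ and $z_i(1)$ have the same position relative to $\zeta$. ∎

**Theorem 2.** Under Condition A, Algorithm I is exact and perfectly private against every coalition. On regular instances, stages of constant length suffice, and accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ rounds.

*Proof:* By Lemma 2 the computed cells are correct. The entire view of agent $i$ is therefore a function of $f_i$ and $x_i^*$, which proves privacy. A stage length of $2|X_k|$ always suffices.

The rectangles $R_i(F)$ are bounded by finitely many horizontal and vertical lines, each meeting $\Gamma_i$ once. These lines cut $\Gamma_i$ into a bounded number of open arcs. Each arc either lies inside a given rectangle or misses its closure. By Condition A, each arc misses $\overline{\Pi_i}$ or misses $\overline{\Sigma_i}$. On each arc, therefore, all state grid points are markers or all price grid points are markers. The markers become dense, which proves exactness.

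On a regular instance, state and price increments are comparable. Hence $A_i^k$ has diameter $O(2^{-k})$ for all $k$ beyond a public constant. An interval of that length contains $O(1)$ points of $X_{k+1}$, so each stage needs $O(1)$ calls per agent. ∎

### B. Base Polytopes

For base polytopes, one call and one bit per round are enough. We describe the method for regular instances.

Draw a public offset $\xi$ uniformly from $[0,2B)$ and put $I_i^0=[\xi-3B,\xi+B)$. Let $I_i^{k+1}$ be the half of $I_i^k$ that contains $p_i^*$. Denote the width of $I_i^k$ by $w_k=4B\,2^{-k}$ and its midpoint by $\pi_i^k$. The random offset gives

$$\Pr\big(|p_i^*-\pi_i^k|\le a\big)\le 4a/w_k.\tag{3}$$

---

**Algorithm II**

**Initial Setup:** Each agent holds $I_i^0$.

**Input:** $I_i^k$.

**Output:** $x_i^k$ and $I_i^{k+1}$.

1. Agent $i$ computes its estimate $x_i^k=\operatorname{argmin}_u\{f_i(u)-\pi_i^ku\}$.
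2. For each class $C$ of agents with the same interval, let $U$ be the set of agents with lower intervals. The mediator finds the smallest minimizer $Y\subseteq C$ of $g(U\cup Y)-x^k(Y)$.
3. Agents in $Y$ keep the lower half of their interval. The other agents in $C$ keep the upper half.

---

**Theorem 3.** For a base polytope, Algorithm II computes the intervals $I_i^k$ correctly. It is perfectly private, and $|x_i^k-x_i^*|\le w_k/(2\mu)$.

*Proof:* Feasibility of $x^*$ gives

$$g(U\cup Y)-x^k(Y)\ \ge\ x^*(U)+\sum_{i\in Y}(x_i^*-x_i^k).\tag{4}$$

The smallest minimizer of the right side is $Y_0=\{i\in C:x_i^*<x_i^k\}=\{i\in C:p_i^*<\pi_i^k\}$. The set $U\cup Y_0$ is a lower level set of $p^*$, so equality holds in (4) at $Y_0$. Hence $Y_0$ is also the smallest minimizer of the left side. Each agent thus receives only the binary digits of its own shifted optimal price. Strong convexity gives the error bound. ∎

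## IV. Privacy Analysis When Condition A Fails

Call a face *tangled* if one of its blocks has dimension at least two and codimension at least two. A tangled face violates Condition A by itself. Any other violation involves two different faces.

### A. A Tangled Face

**Theorem 4.** Suppose $K$ has a tangled face. There is $c>0$ such that the following holds for $0<\varepsilon,\delta\le c$. Suppose a protocol with $T$ rounds has, on regular instances, leakage at most $\delta$ to each pair of agents and error $\|\hat x-x^*\|_\infty\le\varepsilon$ with probability at least $0.9$. Then

$$T\ \ge\ \frac c\delta\,\log\frac1\varepsilon.$$

Moreover, no exact protocol is perfectly private against all pairs.

*Proof:* See Appendix A. ∎

**Remark 3.** The proof compares only instances with the same full solution $(x^*,p^*)$ that differ in one quadratic cost. The bound therefore holds even if the full solution may be disclosed. The test that detects the leakage consists of simple comparisons on the pair's own calls and estimates, so it does not require breaking any cipher.

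### B. Two Conflicting Faces

**Theorem 5.** Suppose $K$ has no tangled face and violates Condition A. Then no exact protocol is perfectly private against all coalitions of at most two agents.

*Proof:* Suppose such a protocol exists. We will construct a cost for agent 1 under which its view cannot distinguish two different optimal states.

*Step 1: two families of instances.* Take $\zeta^\circ\in R_1(F)\cap R_1(F')$ with $d_1(F)\ge2$ and $c_1(F')\ge2$. Since neither face is tangled, $c_1(F)=d_1(F')=1$. Both blocks of agent 1 have at least three members.

Consider $F$ first. The block $C$ of agent 1 has $V_C^\perp=\mathbb Ra$, with all $a_m\neq0$. Choose two further agents $j,l\in C$, and a point $(x^\circ,p^\circ)\in\operatorname{ri}F\times\operatorname{ri}P_F$ whose first pair is $\zeta^\circ$. Give each agent $m\ne1,l$ a quadratic cost with $f_m'(u)=p_m^\circ+u-x_m^\circ$.

For $\zeta=(x_1,p_1)$, define a point $z(\zeta)$ with first pair $\zeta$ as follows:

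- agents outside $C$ stay at $(x_m^\circ,p_m^\circ)$;
- the prices in $C$ are $p_m=a_mp_1/a_1$;
- agents in $C\setminus\{1,l\}$ lie on their graphs;
- $x_l$ solves the balance equation $a^T(x_C-x_C^\circ)=0$.

For $\zeta$ in a small open rectangle $R$ around $\zeta^\circ$, this point lies in $\operatorname{ri}F\times\operatorname{ri}P_F$. It is the optimum whenever $\zeta\in\Gamma_1$ and $z_l(\zeta)\in\Gamma_l$. Call $p_1$ the *level* of $\zeta$ in this family. The state of agent $j$ is an invertible affine function of the level, so we may identify states of $j$ with levels.

For $F'$, make the same construction, with its own agents $j,l$ and with states and prices exchanged. Here $V_C=\mathbb Rv$, the states are $x_m=x_m^\circ+v_m(x_1-x_1^\circ)/v_1$, and $p_l$ solves the balance equation $v^Tp_C=0$. The level is now $x_1$. Shrink $R$ so that it serves both families.

By perfect privacy, the law of agent 1's view depends only on $f_1$ and $\zeta$, and is the same in both families. Within one family, the law of the view of $\{1,j\}$ also depends only on $f_1$ and $\zeta$. The law of agent $j$'s view depends only on the level, and not on $f_1$.

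*Step 2: invariance.* Fix a family, a cost $f_1$ and an open interval $J$ of levels. A question $q$ to agent $j$ *hits* $J$ if $\operatorname{argmin}(f_j+q)\in J$. Cut the view of $\{1,j\}$ just after the questions of the first round with a hit. We claim that the cut view has the same law for all $\zeta\in\Gamma_1\cap R$ with level in $J$.

These points form a connected arc, so it suffices to prove that the law is locally constant. Fix $\zeta$ and a nearby point $\tilde\zeta\ne\zeta$ on the arc. Define $\tilde z$ like $z(\tilde\zeta)$, with two changes. Agent $l$ is placed on the line of slope one through $z_l(\zeta)$, and agent $j$ leaves its graph to satisfy the balance equation. Then $\tilde z_l\ne z_l(\zeta)$, because the level has changed, and $\tilde z\to z(\zeta)$ as $\tilde\zeta\to\zeta$.

Fix $\tilde\zeta$ so close that $\tilde z\in G$ and that a small smooth perturbation of $f_j$, compactly supported in $J$, gives a strictly convex $\tilde f_j$ whose derivative graph contains $\tilde z_j$. For every $\zeta'$ on the arc close enough to $\zeta$, the line through $\tilde z_l$ and $z_l(\zeta')$ has positive slope. Use it as $\Gamma_l$.

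With the cost $\tilde f_j$, the optimum is $\tilde z$ for every such $\zeta'$. The law of the view of $\{1,j\}$ is therefore independent of $\zeta'$. With the cost $f_j$, the optimum is $z(\zeta')$, and by Lemma 1 the cut view is unchanged. This proves the claim.

Let $h_T(\lambda,J)$ be the probability, at level $\lambda$, that agent $j$ hits $J$ within $T$ rounds. It does not depend on $f_1$. Let $\mathcal V_T(\zeta)$ be the law of the first $T$ rounds of agent 1's view. If $\zeta,\zeta'\in\Gamma_1\cap R$ have levels $\lambda,\lambda'\in J$, the claim gives

$$\operatorname{TV}\big(\mathcal V_T(\zeta),\mathcal V_T(\zeta')\big)\le h_T(\lambda,J).\tag{5}$$

*Step 3: exceptional levels.* Call a level $\lambda$ *exceptional* if, at that level, some call of agent $j$ returns exactly $\lambda$ with positive probability. We show that there are only countably many such levels.

Only finitely many calls precede the first one that returns $\lambda$. So there are a round $t$ and a small interval $J\ni\lambda$ such that, with positive probability, the first hit of $J$ occurs in round $t$ and is at $\lambda$. Apply Step 2 with $\Gamma_1$ containing the diagonal of $R$. The same event then has positive probability at a rational level in $J$. Thus $\lambda$ is an atom of one of countably many distributions, indexed by a round and a rational level. This proves countability.

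If $\lambda$ is not exceptional, then for each $T$,

$$h_T(\lambda,J)\to0\quad\text{as }J\downarrow\{\lambda\}.\tag{6}$$

*Step 4: the cost of agent 1.* Call a point of $R$ *generic* if its price is not exceptional for $F$ and its state is not exceptional for $F'$. Generic points are dense. Write $\zeta<\zeta'$ if both coordinates increase strictly. Start with two generic points $\zeta^-<\zeta^+$, and enlarge this chain as follows for $T=1,2,\dots$

First insert generic points so that the chain stays strictly increasing and consecutive points are within $1/T$. Then, between each consecutive pair $(x,p)<(x',p')$, insert a generic point close to the corner $(x',p)$. The first new step changes the price very little, and we bound it by (5) for $F$ with $\lambda=p$. The second changes the state very little, and we bound it by (5) for $F'$ with $\lambda=x'$. By (6), the new points can be chosen so that these finitely many bounds sum to at most $1/T$. The bounds do not depend on how $f_1$ is completed later.

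The union of the chains is strictly increasing, and its two projections are dense in the corresponding intervals. Its closure is therefore the graph of a continuous strictly increasing function. Extend this function with slope one and take it as $f_1'$. Then

$$\operatorname{TV}\big(\mathcal V_T(\zeta^-),\mathcal V_T(\zeta^+)\big)\le1/T\qquad\text{for all }T.$$

The optimal states at $\zeta^-$ and $\zeta^+$ differ, so the estimates cannot converge in both instances. ∎

### C. A Nearly Matching Upper Bound

**Theorem 6.** For every $K$ and $0<\varepsilon,\delta\le0.1$, regular instances can be solved to accuracy $\varepsilon$, with probability at least $0.9$ and leakage at most $\delta$ to every coalition, in $O(\delta^{-1}\log^2(1/\varepsilon))$ rounds.

*Proof:* The mediator tries to follow the intervals $I_i^k$ of Section III-B. At stage $k$ it questions agent $i$ at $m+1$ equally spaced prices spanning its interval. It interpolates linearly, and extends with slope $\mu$, to get a derivative $\tilde f_i'$. It solves (1) for $\tilde f$ and chooses a half interval by comparing the resulting price $\tilde p_i$ with the midpoint.

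While all intervals are correct, $|\tilde f_i'(x_i^*)-p_i^*|\le w_k/m$. Adding the two optimality inequalities gives

$$\mu\|\tilde x-x^*\|\le\|\nabla\tilde f(x^*)-p^*\|\le\sqrt N\,w_k/m.$$

Hence $|\tilde p_i-p_i^*|\le\kappa w_k/m$, where $\kappa=1+\sqrt NL/\mu$. By (3), the probability of any wrong choice in $n$ stages is at most $4\kappa Nn/m$.

Take $n=O(\log(1/\varepsilon))$ and $m=\lceil8\kappa Nn/\delta\rceil$, and use each agent's last response as its estimate. Except with probability $\delta/2$, the run equals the error-free run. In that run the accuracy is $\varepsilon$, and the view of agent $i$ is a function of $\xi$, $f_i$ and $x_i^*$. The triangle inequality bounds the leakage by $\delta$. ∎

### D. Resource Allocation

For allocation problems with at least five agents, every failure of Condition A is of the stronger kind covered by Theorem 4.

**Theorem 7.** Let $N\ge5$, and let $K$ be a polytope of dimension $N-1$ on which $x([N])$ is constant. Exactly one of the following holds:

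1. $K$ is a base polytope, and regular instances are solved with zero leakage in $O(\log(1/\varepsilon))$ rounds.
2. $K$ has a tangled face, and leakage $\delta$ requires $\Omega(\delta^{-1}\log(1/\varepsilon))$ rounds.

*Proof:* See Appendix B. ∎

**Remark 4.** Consider economic dispatch with DC power flow. On a tree network, the injections allowed by line and generator limits form a base polytope [20]. On a meshed network, a line limit can give a facet whose coefficients take three or more distinct values. If the dispatch polytope has dimension $N-1\ge4$, one such facet places the problem in the second case.

## V. Implementation Details

1. *Rounding.* The argument based on (4) uses only the signs of $x_i^*-x_i^k$. Rounding the reported states with error at most $\eta$ changes no decision of Algorithm II unless some $|p_i^*-\pi_i^k|\le L\eta$. By (3), this has probability at most $NL\eta2^T/B$ over $T$ rounds. So reports of $O(T+\log(1/\delta))$ bits give leakage at most $\delta$.

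2. *Removing the mediator.* Suppose $g$ is rational and computable in polynomial time. Each rounded step of Algorithm II is then a polynomial-time computation [21] with one output bit per agent. The protocol of [6] evaluates it securely against any honest-but-curious coalition, given oblivious transfer, which Paillier encryption [22] provides. Encrypted messages can be relayed over any connected graph. The resulting algorithm uses no third party, and its privacy is computational.

3. *General polyhedra.* Algorithm I is stated in exact arithmetic. Its constants depend on the number of faces and may be exponential in $N$.

4. *Vector states.* The algorithms apply to separable costs of vector states by treating each coordinate as an agent. Nonseparable vector costs are outside the characterization.

## VI. Conclusions

Whether decentralized optimization with black-box costs can be perfectly private is decided by the geometry of the constraint. Under Condition A, the agents converge to the exact optimum, and their whole infinite view reveals only their own optimal states. When the condition fails, no choice of encryption achieves this. For the allocation of a fixed total, the dividing line is submodularity.

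Two questions remain open. The converse uses pairs of agents, so we do not know which further constraints become solvable when collusion is excluded. Also, Theorem 5 uses a cost that need not be regular and rules out only zero leakage. It does not determine the cost of small leakage for polyhedra that violate Condition A without a tangled face.

## Appendix

### A. Proof of Theorem 4

We first find two agents whose optimal states can be moved independently by two others. We then show that the first pair's view barely changes until one of its calls lands near the optimum. This forces an exhaustive search at every scale.

Let $F$ be tangled, and let the columns of $W\in\mathbb R^{N\times d}$ be a basis of $V_F$. For $H=\operatorname{diag}(h)$ with $h>0$, define the symmetric matrix

$$M=W(W^THW)^{-1}W^T.$$

**Lemma 3.** After renumbering the agents, there is $h\in(\mu,L)^N$ such that the submatrix $M_{\{1,2\},\{3,4\}}$ is invertible and has no zero entry.

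*Proof:* Let $I,J$ be sets of $k$ rows, and write $W_{I,Y}$ for the rows $I$ followed by the rows $Y$. Compare the coefficients of $t^k$ in two expansions of $\det(W^THW+tW_J^TW_I)$, one by the matrix determinant lemma and one by Cauchy–Binet. This gives

$$\det(W^THW)\det M_{I,J}=\sum_{|Y|=d-k}\det W_{I,Y}\,\det W_{J,Y}\prod_{m\in Y}h_m.$$

The right side is a nonzero polynomial whenever some $Y$ makes both $I\cup Y$ and $J\cup Y$ bases of the row matroid.

Two agents $i,j$ in one block lie on a common circuit [19]. Delete $j$ from this circuit and extend it to a basis $Y\cup\{i\}$. Then $Y\cup\{j\}$ is also a basis, so $M_{ij}$ is not identically zero.

Next choose a basis of the tangled block, and express the remaining coordinates of that block in terms of it by a matrix $A$. This matrix has at least two rows and two columns. None is zero, since the block does not split. If $A$ has a nonzero $2\times2$ minor, a double exchange gives two bases that differ in two elements each. Otherwise $A$ has rank one and hence no zero entry, and two disjoint single exchanges give such a pair of bases.

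Extend both by the same bases of the other blocks, and call the differing pairs $\{1,2\}$ and $\{3,4\}$. The minor and its four entries give five nonzero polynomials in $h$. Their product does not vanish on all of $(\mu,L)^N$. ∎

Choose $(x^\circ,p^\circ)\in\operatorname{ri}F\times\operatorname{ri}P_F$ with all entries in $(-B,B)$. From now on, measure states from $x^\circ$. Define quadratic instances $f^b$ by

$$(f^b_m)'(u)=p_m^\circ+h_mu-b_m,\qquad f_m^b(0)=0.$$

We have $Mb\in V_F$ and $HMb-b\in V_F^\perp$. So there is $b_0>0$ such that, for $\|b\|\le b_0$, the instance $f^b$ is regular with solution $Mb$.

For $y\in\mathbb R^2$, let $b(y)$ be the vector supported on $\{3,4\}$ for which the first two coordinates of $Mb(y)$ equal $y$. Fix $\sigma>0$ with $\|b(y)\|\le b_0/2$ on $[0,\sigma]^2$. Write $\mathbb P_y$ for the law of the run on $f^{b(y)}$. The costs $f_1,f_2$ are the same in all these instances.

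The *nominal point* of a question $q$ to agent $m\in\{1,2\}$ is $\operatorname{argmin}(f_m+q)$, computed with this fixed quadratic. Given $r>0$, the question *hits* $y$ if its nominal point is within $r$ of $y_m$. Let $E(y,y')$ be the event that one of the following holds:

- $y$ is hit in some round, and $y'$ is not hit in that round or earlier;
- neither point is hit, and the final estimate satisfies $|\hat x_1-y_1|<|\hat x_1-y_1'|$.

This event is determined by the view of $\{1,2\}$, and it is disjoint from $E(y',y)$.

**Lemma 4.** There is a constant $C_1$ such that, for $0<r\le\ell\le\sigma$ and $y,y'\in[0,\sigma]^2$ with $\|y-y'\|_\infty\le\ell$, the event $E=E(y,y')$ satisfies

$$|\mathbb P_y(E)-\mathbb P_{y'}(E)|\le C_1\delta\ell/r.$$

*Proof:* Move from $y$ to $(y_1,y_2')$ and then to $y'$. We treat the first leg by perturbing $f_1$ near $y_1$. The second leg is identical, with $f_2$ perturbed near $y_2'$.

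Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi'=1$ on $[-\frac12,\frac12]$. For a small constant $\theta>0$, set

$$\tilde f_1(u)=f_1(u)-\theta r^2\,\psi\big((u-y_1)/r\big).$$

Its second derivative is $h_1-\theta\psi''\in[\mu,L]$. The event $E$ is decided as soon as a question to agent 1 hits $y$. By Lemma 1, replacing $f_1$ by $\tilde f_1$ therefore leaves the probability of $E$ unchanged, whatever the other costs are.

Follow the segment from $b(y)$ to $b(y_1,y_2')$ by $O(\ell/r)$ steps of the form $b\to b'=b+te_l$, with $l\in\{3,4\}$ and $|t|\le\theta^2r$, staying within $\theta^2r$ of the segment. For small $\theta$, we have $\|b+\theta re_1\|\le b_0$, and the first coordinate of $M(b+\theta re_1)$ is within $r/2$ of $y_1$. There $\tilde f_1'=f_1'-\theta r$. So $M(b+\theta re_1)$ is the solution of $f^b$ with $f_1$ replaced by $\tilde f_1$.

Put $u=(M(b+\theta re_1))_l$ and $u'=(Mb')_l$. For small $\theta$,

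$$|u-u'|=|\theta rM_{l1}-tM_{ll}|\ge\theta r|M_{l1}|/2.$$

Let $\phi$ be a quadratic with $\phi'(u)=(f_l^b)'(u)$ and $\phi'(u')=(f_l^{b'})'(u')$. Its curvature is $h_l+t/(u-u')$. This is within $2\theta/|M_{l1}|$ of $h_l$, so it lies in $[\mu,L]$ for small $\theta$. Now change the costs of agents 1 and $l$ along the chain

$$(f_1,f_l^b)\to(\tilde f_1,f_l^b)\to(\tilde f_1,\phi)\to(f_1,\phi)\to(f_1,f_l^{b'}).$$

The first and third changes preserve the probability of $E$. The second and fourth preserve the costs of agents 1 and 2 and the full solution, so each changes that probability by at most $\delta$. Summing over the steps proves the lemma. ∎

We now prove the theorem. Fix a scale $\ell=\sigma100^{-k}$, with $k\ge0$ an integer and $\varepsilon\le\ell/100$. Put $r=10C_1\delta\ell$, which is at most $\ell/100$ when $\delta$ is small.

Divide $[0,\sigma]^2$ into squares of side $\ell$. Draw $y$ uniformly from $[0,\sigma]^2$, and then draw $y'$ uniformly from the square containing $y$. The pair $(y,y')$ is exchangeable, so Lemma 4 gives

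$$\mathbb E\,\mathbb P_y(E(y,y'))=\mathbb E\,\mathbb P_{y'}(E(y',y))\le\mathbb E\,\mathbb P_y(E(y',y))+0.1.$$

The two events are disjoint. Hence, in the run on $f^{b(y)}$, the event $E(y,y')$ has overall probability at most $0.55$.

Call the pair *separated* if $|y_m-y_m'|>\ell/25$ for both $m=1,2$. This fails with probability at most $0.16$. If the pair is separated, the estimate is accurate, and $y'$ is never hit, then $E(y,y')$ holds. Therefore

$$\Pr(\text{the pair is separated and }y'\text{ is hit})\ge1-0.55-0.16-0.1=0.19.\tag{7}$$

Let $n_\ell$ count the questions to agents $m=1,2$ whose nominal point is at distance in $(\ell/50,2\ell]$ from $y_m$. In the event (7), one of these questions hits $y'$. Given $y$ and the run, $y_m'$ is uniform on an interval of length $\ell$. So each question hits $y'$ with probability at most $2r/\ell$, and

$$\mathbb E\,n_\ell\ge\frac{0.19}{20C_1\delta}.\tag{8}$$

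The law of $y$ and the run is the same at every scale, and the distance ranges of different scales are disjoint. There are $\lfloor\log_{100}(\sigma/\varepsilon)\rfloor$ scales and at most $2T$ questions. Summing (8) proves the lower bound.

Accuracy was used only on average over $y$. For an exact protocol, dominated convergence gives a finite $T$ with this average accuracy at $\varepsilon=\sigma/100$. If the leakage were zero, (8) with $\ell=\sigma$ would hold for all small $\delta>0$, contradicting $n_\ell\le2T$. ∎

### B. Proof of Theorem 7

By Corollary 1 and Theorems 3 and 4, it suffices to show that if $K$ has no tangled face, then $K$ is a base polytope.

Two sets *cross* if they divide the ground set into four nonempty parts. If $Y$ and $Z$ cross, the only 0/1 vectors in $\operatorname{span}(\mathbf 1,\mathbf 1_Y,\mathbf 1_Z)$ are the indicators of $\emptyset$, $Y$, $Z$ and their complements. Two facets are *adjacent* if they meet in a face of dimension one less.

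*Step 1: facets and their intersections.* Every $V_F^\perp$ contains $\mathbf 1$. If $U$ is a block of $F$, then $V_F^\perp$ is closed under coordinatewise multiplication by $\mathbf 1_U$, and so contains $\mathbf 1_U$.

For a facet, $V_F$ has dimension $N-2$ and codimension 2. Since the facet is not tangled, it has a proper block $U$, and $V_F^\perp=\operatorname{span}(\mathbf 1,\mathbf 1_U)$. So every facet is given by an inequality $x(Y)\le\text{const}$.

Suppose adjacent facets have crossing sets $Y,Z$. Their intersection $F$ has $V_F^\perp=\operatorname{span}(\mathbf 1,\mathbf 1_Y,\mathbf 1_Z)$. A proper block would have to be $Y$, $Z$ or a complement. That would put $\mathbf 1_{Y\cap Z}$ in this span, which is false. So $F$ has a single block, of dimension $N-3\ge2$ and codimension 3, and it is tangled. We conclude that $K$ has the following property.

> (P) Every facet is given by an inequality $x(Y)\le\text{const}$, and the sets of adjacent facets do not cross.

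*Step 2: induction.* Let a polytope of dimension $n-1$ in a hyperplane $x([n])=\text{const}$ have property (P). We show by induction on $n$ that all its edges are parallel to vectors $e_i-e_j$. This is clear for $n\le2$.

Let $F$ be a facet with set $U$. Within its affine hull, where $x(U)$ and $x(U^c)$ are fixed, $F$ is cut out by the inequalities of the adjacent facets. Their sets do not cross $U$, so each inequality involves only $U$ or only $U^c$. Hence $F=F_1\times F_2$, where $F_1\subset\mathbb R^U$ and $F_2\subset\mathbb R^{U^c}$ have dimensions $|U|-1$ and $|U^c|-1$, and their facets have the required form.

Suppose adjacent facets of $F_1$ have sets $Y,Z$ that cross within $U$. The product of their intersection with $F_2$ is a face $F_0$ of the original polytope. Its dimension is three less than that of the polytope, and

$$V_{F_0}^\perp=\operatorname{span}(\mathbf 1,\mathbf 1_U,\mathbf 1_Y,\mathbf 1_Z).$$

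The face figure of $F_0$ is a polygon, so the facets containing $F_0$ form a cycle under adjacency. Apart from $F$ itself, each has a set whose intersection with $U$ is of one of two types: either $Y$ or $U\setminus Y$, or else $Z$ or $U\setminus Z$. Both types occur, because these facet normals together with $\mathbf 1$ span $V_{F_0}^\perp$.

Deleting $F$ from the cycle leaves a path. So two adjacent facets have different types, and their sets cross, contrary to (P). Thus $F_1$ has property (P), and likewise $F_2$.

Every edge lies in a facet, and every edge of a product is parallel to an edge of a factor. This completes the induction, so $K$ is a base polytope. ∎

## References

[1] C. Zhang, M. Ahmad, and Y. Wang, "ADMM based privacy-preserving decentralized optimization," *IEEE Trans. Inf. Forensics Security*, 2019; arXiv:1707.04338.

[2] S. Han, U. Topcu, and G. J. Pappas, "Differentially private distributed constrained optimization," *IEEE Trans. Autom. Control*, 2017.

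[3] Y. Lu and M. Zhu, "Privacy preserving distributed optimization using homomorphic encryption," *Automatica*, 2018.

[4] X. Huo and M. Liu, "Privacy-preserving decentralized multi-agent cooperative optimization: paradigm design and privacy analysis," arXiv:2103.02110.

[5] O. Beaude, P. Benchimol, S. Gaubert, P. Jacquot, and N. Oudjane, "A privacy-preserving method to optimize distributed resource allocation," *SIAM J. Optim.*, 2020.

[6] O. Goldreich, S. Micali, and A. Wigderson, "How to play any mental game," *Proc. STOC*, 1987.

[7] G. Aggarwal, N. Mishra, and B. Pinkas, "Secure computation of the median (and other elements of specified ranks)," *J. Cryptology*, 2010.

[8] J. Brickell and V. Shmatikov, "Privacy-preserving graph algorithms in the semi-honest model," *Proc. ASIACRYPT*, 2005.

[9] a. shelat and M. Venkitasubramaniam, "Secure computation from millionaire," *Proc. ASIACRYPT*, 2015.

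[10] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, 1992.

[11] A. Haupt and Z. Hitzig, "Contextually private mechanisms," arXiv:2112.10812.

[12] J. Xu, K. Xu, and D. Yang, "Learner-private convex optimization," arXiv:2102.11976.

[13] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. Strauss, and R. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, 2006.

[14] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, 1980.

[15] H. Groenevelt, "Two algorithms for maximizing a separable concave function over a polymatroid feasible region," *Eur. J. Oper. Res.*, 1991.

[16] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, 2001.

[17] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

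[18] A. Beimel, Y. Ishai, and T. Malkin, "Reducing the servers' computation in private information retrieval: PIR with preprocessing," *J. Cryptology*, 2004.

[19] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011, ch. 4.

[20] S. Fujishige, *Submodular Functions and Optimization*, 2nd ed. Elsevier, 2005.

[21] M. Grötschel, L. Lovász, and A. Schrijver, "The ellipsoid method and its consequences in combinatorial optimization," *Combinatorica*, 1981.

[22] P. Paillier, "Public-key cryptosystems based on composite degree residuosity classes," *Proc. EUROCRYPT*, 1999.
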